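# Look-ahead Priority Scheduling for Networked LQR Loops: A Tight Bandwidth Factor of Four

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N$ noise-free linear control loops with model-based controllers. They share a link that delivers $q$ packets per period, selected by priorities computed at the sensors. Carabelli, Blind, Dürr and Rothermel obtain stability and a cost bound for this architecture whenever a semidefinite program is feasible. We give explicit look-ahead priorities that stabilize all loops without a feasibility condition. For LQR controllers, three choices of look-ahead weights give three cost bounds. The first uses a local period counter, improves the earlier bound whenever that bound exists, and has the best possible constant for identical loops. The second also uses the counter and costs no more, from every initial state, than the best centralized schedule with a quarter of the bandwidth. In the worst case over plants and $N$, no local rule can reduce the factor four, even if it may lose any constant factor in cost. The third needs no counter and has a bandwidth factor of order $\sqrt{N/q}$. This order is optimal for memoryless priorities when the reference link carries at least one packet per period.

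***Index terms*** — networked control systems; priority scheduling; resource augmentation; linear quadratic control

## I. Introduction

When many feedback loops are closed over one network, something has to decide which measurements get through. A central scheduler can make this decision well, but it needs the very states that the network is too small to carry. Priority queuing avoids the difficulty: each sensor attaches a number to its packet, and the network only sorts. It is then natural to ask how much control performance this simplicity costs.

Carabelli, Blind, Dürr and Rothermel [1] design quadratic priorities for this architecture from Lyapunov–Metzler inequalities [2]. If their semidefinite program is feasible, all loops are stable and the joint cost is bounded. The program can be infeasible even for mildly unstable plants, and its bound does not say how far the scheduler is from the optimum.

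Other designs offer different guarantees. Stability is known for error-based protocols, both deterministic [3] and randomized [4]. For noisy plants, there are decentralized triggers that outperform state-independent random access [5], and priorities based on the value of information [6]. Average-cost optimality has been obtained in the limit of many loops, under additional stability conditions [7], [8]. Closest to our priorities is the recent auction of Hashemi and Maity [9]. It scores each loop by its predicted error cost over the remaining horizon, and a suboptimality bound for it is left open. We use scores of the same kind in the noise-free model of [1], and obtain guarantees by choosing the prediction window.

Our analysis also draws on machine scheduling. Index rules are exactly optimal only for special delay costs [10], and comparison with a slower optimum is a standard remedy [11]. Speed $1+\varepsilon$ lets an efficient centralized algorithm match the optimum for general costs without release dates [12]. For online jobs, constant speed suffices when all costs are multiples of one function [13], whereas the speed used in [14] for job-specific costs depends on their curvature. We borrow the doubling technique and the recurrence behind the constant four from online bidding [15]; see also [16]. Our adversary follows the style of lower bounds for priority algorithms [17].

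We keep the model and the stateless queue of [1], and prove the following for LQR controllers.

- At the same capacity, the feasibility condition can be removed and the cost bound improved. For identical loops, no centralized scheduler has a smaller worst-case constant (Theorem 2).
- With four times the bandwidth, local priorities match the centralized optimum from *every* initial state (Theorem 3). No smaller factor works for all plants and all $N$ (Theorem 4).
- Both results use a period counter at the sensor. For memoryless priorities, which include those of [1], the worst-case factor against a link of capacity at least one is of order $\sqrt{N/q}$ (Theorems 3 and 4).

For other stabilizing controllers, stability is retained and the cost bounds are multiplied by the suboptimality ratio of the controllers. To our knowledge, the tight bandwidth factors are new.

Sections II and III give the model and the problem. Section IV treats equal capacities, and Section V compares with a slower centralized link. Section VI proves the lower bounds. Section VII gives examples, and Section VIII discusses limitations.

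## II. System Model

### A. Control System Model

As in [1], loop $i\in\{1,\dots,N\}$ is given by

$$
\begin{aligned}
x^i_{k+1}&=A^ix^i_k+B^iu^i_k,\qquad u^i_k=-K^i\hat x^i_k,\\
\hat x^i_{k+1}&=\theta(i,k)A^ix^i_k+\bigl(1-\theta(i,k)\bigr)A^i\hat x^i_k+B^iu^i_k,
\end{aligned}\tag{1}
$$

where $A^i-B^iK^i$ is Schur-stable. The loop is *served* in period $k$ if $\theta(i,k)=1$, and otherwise $\theta(i,k)=0$. We omit $i$ when discussing a single loop. The state $\mathbf x=(x,\hat x)$ and the prediction error $e=x-\hat x$ satisfy

$$
\mathbf x_{k+1}=\mathbf A_\theta\mathbf x_k,\quad
\mathbf A_\theta=\begin{bmatrix}A&-BK\\ \theta A&(1-\theta)A-BK\end{bmatrix},\quad
e_{k+1}=(1-\theta)Ae_k.\tag{2}
$$

Let $\eta=(\mathbf x^1,\dots,\mathbf x^N)$. The joint cost is

$$
\mathcal J=\sum_iJ^i,\qquad J^i=\sum_{k\ge0}\ell^i(x^i_k,u^i_k),\qquad
\ell(x,u)=x^\top Qx+2x^\top Hu+u^\top Ru.\tag{3}
$$

The sum in [1] starts at $k=1$. Our additional term is nonnegative and does not depend on the schedule. We define $\mathbf Q$ by $\ell(x,-K\hat x)=\mathbf x^\top\mathbf Q\mathbf x$.

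We make the usual LQR assumptions: $\ell\ge0$, $R\succ0$, and the Riccati equation has a stabilizing solution $P\succeq0$. Put $\Gamma=R+B^\top PB$, and let $K_\star=\Gamma^{-1}(B^\top PA+H^\top)$ be the LQR gain. With $\|x\|_P^2=x^\top Px$, the Riccati equation reads

$$
\ell(x,u)+\|Ax+Bu\|_P^2-\|x\|_P^2=\|u+K_\star x\|_\Gamma^2.\tag{4}
$$

Let $P_K$ be the cost matrix of the feedback $u=-Kx$ with perfect state information. In the cost bounds, $\kappa\ge1$ is a number with $P^i_K\preceq\kappa P^i$ for all $i$. Such a number exists if all $P^i\succ0$, and **$\kappa=1$ for LQR gains**.

### B. Priority Scheduler Model

In each period, sensor $i$ sends its state with a value $v^i_k\in\mathbb R$. The link delivers the $q$ packets with the smallest values, where $0<q<N$, and breaks ties by loop index. As in [1], acknowledgments let each sensor track $\hat x^i_k$. Throughout,

$$T=\lceil N/q\rceil .$$

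A rule is *memoryless* if $v^i_k$ is a fixed function $v^i(\mathbf x^i_k)$. It is *local* if $v^i_k$ depends only on $k$, on $\mathbf x^i_0$, and on the packets delivered to any controller before period $k$. In both cases, the functions may be designed using the data of all loops. The second definition is deliberately generous, to strengthen the lower bounds. Our designs use only $\mathbf x^i_k$ and $k$.

## III. Problem Statement

The result that we set out to improve is the following.

**Theorem 1 ([1, Thm. 3]).** *Let $\Pi$ be a column-stochastic matrix indexed by the $q$-subsets of $\{1,\dots,N\}$. Suppose that, in each column $S$, the entries in the rows containing $i$ sum to $m_i$ if $i\in S$ and to $p_i$ otherwise. If $0\prec\mathbf P^i_0,\mathbf P^i_1\prec\rho I$ satisfy*

$$
\mathbf A_1^{i\top}\bigl(m_i\mathbf P^i_1+(1-m_i)\mathbf P^i_0\bigr)\mathbf A^i_1-\mathbf P^i_1+\mathbf Q^i\prec0,\tag{5}
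$$

$$
\mathbf A_0^{i\top}\bigl(p_i\mathbf P^i_1+(1-p_i)\mathbf P^i_0\bigr)\mathbf A^i_0-\mathbf P^i_0+\mathbf Q^i\prec0,\tag{6}
$$

*then the priorities $v^i=\mathbf x^{i\top}(\mathbf P^i_1-\mathbf P^i_0)\mathbf x^i$ make the origin globally asymptotically stable, and $\mathcal J<\rho\|\eta_0\|^2$ for $\eta_0\neq0$.*

In [1], $\Pi$ is selected by a heuristic. Our comparison covers every choice. Each column of $\Pi$ is a probability distribution on sets of size $q$, so $m_i,p_i\in[0,1]$ and

$$
\sum_{i\notin S}p_i\le q\qquad\text{whenever }|S|=q.\tag{7}
$$

In particular, some $p_i$ is at most $q/(N-q)$. On the other hand, (6) forces $(1-p_i)\varrho(A^i)^2<1$, where $\varrho$ is the spectral radius. Theorem 1 therefore never applies if $N>2q$ and $\varrho(A^i)^2\ge(N-q)/(N-2q)$ for all $i$.

To measure optimality, fix a reference bandwidth $r>0$. Let $\mathcal J^\star_r(\eta_0)$ be the infimum of $\mathcal J$ over all schedules that drive $\eta_k$ to zero and deliver at most $rt$ packets in periods $0,\dots,t-1$, for every $t$. The controllers are unchanged, and the schedule may depend on all of $\eta_0$. For integer $r$, this covers every stabilizing centralized scheduler of capacity $r$.

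We seek priorities that need no feasibility test, and the smallest factor $q/r$ for which they can compete with $\mathcal J^\star_r(\eta_0)$ at every $\eta_0$.

## IV. Look-ahead Scheduler for $r=q$

We first express the cost of dropping packets, using the standard completion of squares (4). Define

$$
M_t=(\mathbf A_0^t)^\top\,[K_\star\ \ {-K}]^\top\,\Gamma\,[K_\star\ \ {-K}]\,\mathbf A_0^t,\qquad
c_i(t)=\mathbf x_0^{i\top}M^i_t\,\mathbf x^i_0\ge0.\tag{8}
$$

Thus $c_i(t)$ is the right-hand side of (4) at time $t$ if loop $i$ has not yet been served. For an LQR gain it equals $\|KA^te_0\|_\Gamma^2$.

Given weights $\gamma^i_{k,t}\ge0$, finitely many of them nonzero for each $k$, the *look-ahead priorities* are

$$
v^i_k=\begin{cases}-\sum_{t>k}\gamma^i_{k,t}\;\mathbf x_k^{i\top}M^i_{t-k}\,\mathbf x^i_k,&e^i_k\ne0,\\[2pt] 1,&e^i_k=0.\end{cases}\tag{9}
$$

The second case puts loops with an exact prediction at the back of the queue. No global clock is needed, since in the first case $k$ is the number of preceding periods in which the error was nonzero.

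Let $U_k=\{i:e^i_k\neq0\}$ under (9). By (2), we have $U_{k+1}\subseteq U_k$, and no member of $U_k$ was served before period $k$. Hence

$$
-v^i_k=\sum_{t>k}\gamma^i_{k,t}\,c_i(t)\qquad(i\in U_k).\tag{10}
$$

We call this number the *score* of loop $i$. Every member of $U_{k+1}$ was dropped in period $k$ with a nonpositive value. This gives the following property.

**(S)** *If $U_{k+1}\ne\emptyset$, then period $k$ serves $q$ members of $U_k$ with the largest scores, and none of them belongs to $U_{k+1}$.*

**Lemma 1.** *(a) For any schedule, let $O_t$ be the set of loops served before period $t$. If $\mathbf x^i_k\to0$, then*

$$
J^i\ge\|x^i_0\|_{P^i}^2+\sum_{t:\ i\notin O_t}c_i(t).\tag{11}
$$

*(b) For any weights, (9) makes the origin globally exponentially stable. Moreover, $|U_k|\le\max\{N-qk,0\}$ and*

$$
\mathcal J\le\kappa\Bigl(\sum_i\|x^i_0\|^2_{P^i}+\sum_{t<T}\sum_{i\in U_t}c_i(t)\Bigr).\tag{12}
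$$

*Proof.* Summing (4) along a trajectory gives

$$
\sum_{k<\tau}\ell(x_k,u_k)+\|x_\tau\|_P^2=\|x_0\|_P^2+\sum_{k<\tau}\|u_k+K_\star x_k\|_\Gamma^2.\tag{13}
$$

For (a), let $\tau\to\infty$ and keep only the terms with $i\notin O_k$.

For (b), the bound on $|U_k|$ follows from (S), so all errors vanish by time $T$. Until then, $\|\eta_k\|$ grows by a bounded factor. Afterwards, each loop evolves with the Schur matrix $A-BK$. This proves stability.

If $\tau\le T$ is the first time with $e_\tau=0$, the cost of the loop is $\sum_{k<\tau}\ell(x_k,u_k)+\|x_\tau\|_{P_K}^2$. This is at most $\kappa$ times the left-hand side of (13). The terms in the sum on its right-hand side are the $c_i(k)$ with $i\in U_k$, which proves (12). ∎

It remains to choose the weights. Theorem 1 compares the scheduler with random service at fixed rates $p_i$. We let the rates increase as the set of competing loops shrinks. Call rates $p_i(k)\in[0,1]$, $0\le k\le T-2$, *admissible* if

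$$
\sum_{i\in U}p_i(k)\le q\qquad\text{whenever }|U|\le N-qk.\tag{14}
$$

For such rates, set $\gamma^i_{k,t}=0$ for $t\ge T$, and otherwise

$$
\gamma^i_{k,t}=\prod_{l=k+1}^{t-1}\bigl(1-p_i(l)\bigr),\qquad
G^i=\begin{bmatrix}P^i&0\\0&0\end{bmatrix}+\sum_{t=0}^{T-1}\Bigl(\prod_{l=0}^{t-1}\bigl(1-p_i(l)\bigr)\Bigr)M^i_t.\tag{15}
$$

Empty products equal one. We can now state our first result.

**Theorem 2.** *For admissible rates, the priorities (9) with weights (15) make the origin globally exponentially stable, and*

$$
\mathcal J\le\kappa\sum_i\mathbf x_0^{i\top}G^i\mathbf x^i_0.\tag{16}
$$

*(a) The rates $p_i(k)=q/(N-qk)$ are always admissible. They give $G^i=\operatorname{diag}(P^i,0)+\sum_{t<T}(1-qt/N)M^i_t$.*

*(b) If the hypotheses of Theorem 1 hold, then $p_i(0)=0$ and $p_i(k)=p_i$ for $k\ge1$ are admissible, and $G^i\preceq\mathbf P^i_0\prec\rho I$. For LQR gains, (16) therefore improves the bound of Theorem 1.*

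*(c) For identical loops with LQR gains, the rates in (a) give $\mathcal J\le\lambda_{\max}(G)\|\eta_0\|^2$. No stabilizing centralized scheduler of capacity $q$ has a smaller constant.*

*Proof.* Define

$$W_i(T-1)=c_i(T-1),\qquad W_i(k)=c_i(k)+\bigl(1-p_i(k)\bigr)W_i(k+1)\quad(k\le T-2).$$

By (10), the score of $i\in U_k$ is $W_i(k+1)$. We claim that

$$
\sum_{i\in U_{k+1}}W_i(k+1)\le\sum_{i\in U_k}\bigl(1-p_i(k)\bigr)W_i(k+1)=\sum_{i\in U_k}\bigl(W_i(k)-c_i(k)\bigr).
$$

This is clear if $U_{k+1}$ is empty. Otherwise, (S) removes the $q$ largest scores from $U_k$. Their sum is at least $\sum_{i\in U_k}p_i(k)W_i(k+1)$, because the rates lie in $[0,1]$ and sum to at most $q$ over $U_k$. This proves the claim. Summing it over $k\le T-2$ gives $\sum_{t<T}\sum_{i\in U_t}c_i(t)\le\sum_iW_i(0)$. Lemma 1(b) now yields (16) and stability.

Part (a) holds because $N-qk>q$ for $k\le T-2$ and the products in (15) telescope.

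For (b), a set of size at most $N-q$ is disjoint from some set of size $q$, so (7) implies (14). To compare the bounds, serve a single loop according to a Markov chain with $\theta_0=0$. Let the chain move to state $1$ with probability $p_i$ from state $0$ and with probability $m_i$ from state $1$. By (5) and (6), for some $\varepsilon>0$,

$$
\mathbb E\Bigl[J^i+\varepsilon\sum_k\|\mathbf x^i_k\|^2\Bigr]\le\mathbf x_0^{i\top}\mathbf P^i_0\mathbf x^i_0.
$$

Thus $\mathbf x^i_k\to0$ almost surely, and (11) applies. The loop is unserved before period $t\ge1$ with probability $(1-p_i)^{t-1}$. Taking expectations in (11) and discarding the terms with $t\ge T$ gives $\mathbb E J^i\ge\mathbf x_0^{i\top}G^i\mathbf x^i_0$. Since $\mathbf x^i_0$ is arbitrary, $G^i\preceq\mathbf P^i_0$.

For (c), start every loop at the same eigenvector $\mathbf x$ of $G$ for its largest eigenvalue. Any schedule of capacity $q$ has $|O_t|\le qt$. If it is stabilizing, (11) gives $\mathcal J\ge N\mathbf x^\top G\mathbf x=\lambda_{\max}(G)\|\eta_0\|^2$. ∎

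## V. Look-ahead Scheduler for $r<q$

Like Theorem 1, Theorem 2 bounds the cost by a fixed quadratic form, which can be far above the optimum at a given initial state. We now compare with the optimum state by state. For this we use plain *windows*:

$$\gamma^i_{k,t}=1\ \text{ for }k<t\le h_k,\qquad\gamma^i_{k,t}=0\ \text{ otherwise.}$$

A short window notices a costly loop too late. A long window spends the current period on loops that could have waited. The next lemma states the balance required.

**Lemma 2.** *Suppose there are integers $0=t_0<t_1=1<t_2<\dots<t_n$, with $t_n\ge T$, such that*

$$
t_{j+1}-1\;\le\;h_k\;\le\;\frac qr\,(t_j-t_{j-1})\qquad\text{for }1\le j<n,\quad t_{j-1}\le k<t_j.\tag{17}
$$

*Then $\mathcal J(\eta_0)\le\kappa\,\mathcal J^\star_r(\eta_0)$ for every $\eta_0$.*

*Proof.* Fix a reference schedule, with sets $O_t$ as in Lemma 1. These sets increase with $t$, and $|O_t|\le rt$. We compare (11) with (12). The terms with $i\in U_t\setminus O_t$ occur in both, so it suffices to prove

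$$
\sum_t\ \sum_{i\in U_t\cap O_t}c_i(t)\;\le\;\sum_t\ \sum_{i\notin U_t\cup O_t}c_i(t).\tag{18}
$$

Call the terms on the left *losses* and those on the right *gains*. Since $O_0=U_T=\emptyset$, every loss occurs in one of the blocks $[t_j,t_{j+1})$ with $1\le j<n$.

Fix such a block with $U_{t_j}\neq\emptyset$. Let $h$ be the largest $h_k$ with $t_{j-1}\le k<t_j$, and put $X=U_{t_j}\cap O_h$. Since $h\ge t_{j+1}-1$, every loss in the block belongs to a loop in $X$.

Let $Y$ be the set of loops that our scheduler serves in periods $t_{j-1},\dots,t_j-1$. By (S), $Y$ is disjoint from $X$ and has $q(t_j-t_{j-1})$ members. By (17), $|Y|\ge rh\ge|O_h|$. Therefore

$$
|X|\le|O_h|-|Y\cap O_h|\le|Y\setminus O_h|,
$$

and we can assign to each $i\in X$ a different partner $i'\in Y\setminus O_h$.

Let $k\in[t_{j-1},t_j)$ be the period in which $i'$ was served. Both $i$ and $i'$ were in $U_k$, and $i$ was dropped. The window $(k,h_k]$ contains the block, so

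$$
\sum_{t=t_j}^{t_{j+1}-1}c_i(t)\le\sum_{t=k+1}^{h_k}c_i(t)\le\sum_{t=k+1}^{h_k}c_{i'}(t).
$$

For $k<t\le h_k$, we have $i'\notin U_t$ because $i'$ has been served. We also have $i'\notin O_t$ because $O_t\subseteq O_h$. Every term of the last sum is thus a gain.

By (S), the sets $Y$ used for different blocks are disjoint. No gain is used twice, and (18) follows. ∎

Two choices of window give our main result.

**Theorem 3.** *Let $0<q<N$. With either of the following windows, the priorities (9) make the origin globally exponentially stable.*

*(a) Let $h_k=2\langle k\rangle-1$, where $\langle k\rangle$ is the smallest of $1,2,4,\dots$ that exceeds $k$. Then*

$$
\mathcal J(\eta_0)\le\kappa\,\mathcal J^\star_{q/4}(\eta_0)\qquad\text{for every }\eta_0.
$$

*(b) Let $h_k=k+2\lceil\sqrt{T/2}\,\rceil-1$. Then the priorities are memoryless, and*

$$
\mathcal J(\eta_0)\le\kappa\,\mathcal J^\star_r(\eta_0)\qquad\text{for every }\eta_0,\qquad r=\frac{q}{\sqrt{2T}+2}.
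$$

*In particular, with LQR gains nothing is lost against the respective centralized optimum.*

*Proof.* Stability is Lemma 1(b), so only (17) needs checking.

For (a), take $t_j=2^{j-1}$ for $j\ge1$. If $t_{j-1}\le k<t_j$, then $\langle k\rangle=t_j$. Hence $h_k=t_{j+1}-1<2t_j\le4(t_j-t_{j-1})$.

For (b), put $\beta=\lceil\sqrt{T/2}\,\rceil$ and $t_j=1+(j-1)\beta$ for $j\ge1$. Let $n$ be the first index with $t_n\ge T$. For $j=1$, we have $t_2-1=\beta\le h_0=2\beta-1\le q/r$. For $2\le j<n$, we have $t_j<T$, so

$$
t_{j+1}-1=t_{j-1}+2\beta-1\le h_k\le T+2\beta\le(\sqrt{2T}+2)\,\beta .
$$

Finally, the weights in (b) depend only on $t-k$, so (9) depends only on the current state. ∎

The windows in (a) do not depend on $N$, $q$ or the plants. Each sensor can therefore be configured from its own model alone, and the guarantee holds for any set of loops so configured.

## VI. Limits of Local Schedulers

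To show that the additional bandwidth is necessary, we use a plant whose errors act as jobs with deadlines. Let $b_0,\dots,b_d$ be the standard basis of $\mathbb R^{d+1}$, and set

$$
Ab_0=0,\quad Ab_h=b_{h-1}\ \ (h\ge1),\quad B=\tfrac12b_d,\quad K=b_0^\top,\quad\ell(x,u)=(u+Kx)^2.\tag{19}
$$

The pair $(A,B)$ is controllable, and $(A-BK)^{d+1}=-\frac12I$. The stabilizing Riccati solution is $P=0$, the LQR gain is $K$, and $J=\sum_k(Ke_k)^2$. Since $A$ is nilpotent, every schedule drives the state to zero.

We call the initial state $x_0=\sqrt w\,b_h$, $\hat x_0=0$, a *job* of weight $w$ and deadline $h\ge1$. It costs nothing if it is served before period $h$, and costs $w$ otherwise. If it is still unserved at time $k<h$, its state equals the initial state of a job of weight $w$ and deadline $h-k$.

Suppose that a set of jobs has at most $rh$ members with deadline at most $h$, for every $h$. Then a reference schedule can meet all their deadlines: sort them by deadline and serve the $a$-th in period $\lceil a/r\rceil-1$. For integer $r$, this uses at most $r$ packets in each period.

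**Theorem 4.** *In each case below there is a $d$ with the following property. For $N$ copies of (19), no rule of the stated kind satisfies $\mathcal J(\eta_0)\le C\mathcal J^\star_r(\eta_0)$ for all $\eta_0$, whatever the constant $C$.*

*(a) Local rules, $q/r<4$, and $N$ sufficiently large in terms of $q$ and $r$.*

*(b) Local rules, $r=q$, and $N>2q$.*

*(c) Memoryless rules, $1\le r\le q$, and $q/r\le\sqrt T-2$.*

*Proof.* Suppose that a rule achieves a constant $C\ge1$, and fix $\Lambda>CN$.

*An adversary for (a) and (b).* Let $N>qd$. A loop has *type* $h\in\{1,\dots,d\}$ if it starts with a job of deadline $h$ and weight $\Lambda^h$. It has type $0$ if it starts at the origin.

We fix types gradually, over the periods $k=0,\dots,d-1$, and maintain the following invariant. The packets delivered before period $k$ come from fixed loops and do not depend on the types of the free loops.

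Given the invariant, $v^i_k$ is a function of the type of loop $i$. Tentatively give every free loop a type that minimizes this value, run period $k$, and fix the types of the free loops that are served. Changing the types of the remaining free loops cannot decrease their values, so the same packets are delivered. This preserves the invariant and fixes at most $q$ loops per period.

Let $F(t,h)$ count the loops that are fixed before period $t$ and have a type in $[t,h]$. We claim that

$$
\text{for every }t\in\{1,\dots,d\}\text{ there is an }h\in\{t,\dots,d\}\text{ with }F(t,h)>rh-1.\tag{20}
$$

Suppose that this fails for some $t$. Keep the types fixed before period $t$, give one further loop type $t$, and give all others type $0$. The further loop is not served before period $t$, so $\mathcal J\ge\Lambda^t$. However, $F(t,h)+1\le rh$ for all $h\in\{t,\dots,d\}$, so a reference schedule serves all jobs of type at least $t$ in time. Hence $\mathcal J^\star_r\le N\Lambda^{t-1}<\mathcal J/C$, a contradiction.

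Start from an integer $h_0\in[0,d)$. Applying (20) repeatedly with $t=h_{j-1}+1$ produces $h_0<h_1<\dots<h_n=d$. The loops counted in the first $j$ applications have types in disjoint intervals, and all were fixed before period $h_{j-1}+1$. Therefore

$$
\sum_{l=1}^jF(h_{l-1}+1,h_l)\le q(h_{j-1}+1),\qquad F(h_{l-1}+1,h_l)>rh_l-1.\tag{21}
$$

*Part (b).* Take $d=2$ and $h_0=0$. Since $r=q$ is an integer, (21) gives $\sum_{l=1}^jh_l\le h_{j-1}+1$. For $j=1$, this forces $h_1=1$. Then $h_2=2$, and $j=2$ gives $3\le2$, a contradiction.

*Part (a).* Choose $s$ with $\max\{1,q/r\}<s<4$. Then choose $h_0$ so that $q(h+1)\le s(rh-1)$ for all $h\ge h_0$, and let $d>h_0$. Put $y_j=rh_j-1>0$ and $Z_j=y_1+\dots+y_j$. By (21),

$$Z_j\le s\,y_{j-1}\qquad(1\le j\le n).$$

For $j\ge2$, the ratios $z_j=Z_j/Z_{j-1}$ exceed one. They satisfy $z_2\le s$ and

$$
z_j\le s\Bigl(1-\frac1{z_{j-1}}\Bigr)\le\frac s4\,z_{j-1}\qquad(j\ge3),
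$$

where the last step uses $(z-2)^2\ge0$. Since $s<4$, it follows that $n$ is at most a number $n_0$ depending only on $s$. As $y_j\le s\,y_{j-1}$, we obtain $rd-1=y_n\le s^{n_0}y_0$. This is false once $d$ is sufficiently large in terms of $q$ and $r$.

*Part (c).* Put $L=\lceil q/r\rceil$ and $d=L^2+1$. The hypotheses give $T\ge9$ and $L<\sqrt T-1$. Thus $d+1\le T-1$, and so $N>q(d+1)$.

Call a job *light* if its weight is $1$, and *heavy* if its weight is $\Lambda$. A *short* job is a light job with deadline $1$. One packet *beats* another if its pair (value, loop index) is lexicographically smaller. Let $i_0$ be the loop at which the short job has the largest pair. Call another loop *exceptional* if some heavy job at that loop, with deadline in $(L,d]$, beats the short job at $i_0$.

There are fewer than $q$ exceptional loops. Otherwise, start $q$ of them with such heavy jobs, start $i_0$ with the short job, and start the rest at the origin. The short job is dropped, so $\mathcal J\ge1$. But $r\ge1$ and $q+1\le r(L+1)$, so $\mathcal J^\star_r=0$, a contradiction.

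We can therefore choose $qL+1$ non-exceptional loops other than $i_0$. Give each of them a heavy job with deadline $d$. While such a job is unserved and has more than $L$ periods left, it is beaten by a short job at any other loop. This is where we use that the rule is memoryless.

At least $q(d-L)$ loops remain, and we assign light jobs to them in batches. For $k=0,\dots,d-L-1$ in turn, let each unassigned loop select a light job with deadline in $(k,d]$ that minimizes its value at time $k$, assuming it has not been served. The $q$ loops with the smallest resulting pairs keep these jobs and form batch $k$. Loops left over at the end start at the origin.

By construction, each member of batch $k$ beats every member of every later batch at time $k$, provided that neither has been served. It could also have selected deadline $k+1$, which presents a short job at time $k$. Hence it beats all the unserved heavy jobs too. By induction on $k$, neither a heavy job nor a member of a later batch is served in period $k$.

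Only $L$ periods are then left for the $qL+1$ heavy jobs, so $\mathcal J\ge\Lambda$. On the other hand, $qL+1\le rL^2+r=rd$, so a reference schedule serves all heavy jobs in time. Thus $\mathcal J^\star_r\le N<\mathcal J/C$, a contradiction. ∎

Part (a) shows that the factor in Theorem 3(a) is optimal, even for sensors that overhear every delivered packet. Part (b) shows that some additional bandwidth is needed as soon as $N>2q$. Part (c) applies in particular to the priorities of Theorem 1, and matches Theorem 3(b) up to an asymptotic factor of $\sqrt2$.

## VII. Evaluation

We illustrate the results with two exact calculations.

### A. Identical Unstable Plants

Take $N=6$ and $q=2$, as in the testbed of [1], with scalar data $A=2$, $B=1$, $Q=4$, $H=0$ and $R=5$. Then $P=20$, $\Gamma=25$ and $K_\star=8/5$. Theorem 1 does not apply, because $\varrho(A)^2=4$ exceeds $(N-q)/(N-2q)=2$.

With the LQR gain, $c_i(t)=64\cdot4^t(e^i_0)^2$ and $T=3$. Theorem 2(a) gives

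$$
\mathcal J\le\sum_{i=1}^6\bigl(20\,(x^i_0)^2+576\,(e^i_0)^2\bigr).
$$

When all loops start in the same state, no stabilizing scheduler of capacity two does better.

### B. Moderate Numbers of Loops

For bounded $N/q$, Lemma 2 allows factors below four. Table I lists breakpoints that satisfy (17) with $h_k=t_{j+1}-1$.

**Table I.** Bandwidth factors sufficient for $\mathcal J\le\kappa\mathcal J^\star_r$ at every initial state.

| Number of loops | Factor $q/r$ | Breakpoints $t_0,t_1,\dots$ |
|---|---|---|
| $N\le2q$ | 1 | 0, 1, 2 |
| $N\le5q$ | 2 | 0, 1, 3, 5 |
| $N\le28q$ | 3 | 0, 1, 4, 10, 19, 28 |
| any $N$ | 4 | 0, 1, 2, 4, 8, … |

The first row and Theorem 4(b) together settle the case of equal capacity. Local priorities can be optimal for all LQR loops and all initial states if and only if $N\le2q$.

## VIII. Summary and Discussion

In the model of [1], look-ahead priorities stabilize every set of loops, and their design requires only a Riccati equation for each loop. For LQR controllers, one choice of weights improves the earlier cost bound at the same capacity. Another matches the centralized optimum at a quarter of the bandwidth, which is the best possible factor.

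Our cost guarantees concern the response to an initial state, as does that of [1]. They use the fact that one delivered packet removes the prediction error. We claim no cost bound under persistent noise or random packet loss. In particular, the question raised in [9] for noisy plants remains open.

Theorems 2 and 3 use different weights, and we do not claim that one scheduler attains both bounds. For heterogeneous loops at equal capacity, we have not determined the best worst-case constant. The lower bounds use plants whose dimension depends on the case considered, so restricted classes of plants may need less bandwidth. Finally, it remains to close the gap of $\sqrt2$ for memoryless priorities, and to decide whether the factor $\kappa$ can be avoided for suboptimal controllers.
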